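\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FMT}{FMT$^*$}
\newcommand{\PRM}{PRM$^*$}
\newcommand{\RRT}{RRT$^*$}
\newcommand{\xfree}{\mathcal X_{\mathrm{free}}}
\newcommand{\xobs}{\mathcal X_{\mathrm{obs}}}
\newcommand{\xgoal}{\mathcal X_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{Fast Marching Tree: a Short Proof of\\
Asymptotic Optimality in Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Janson,
Schmerling, Clark, and Pavone that the Fast Marching Tree algorithm
(\FMT) is asymptotically optimal. The theorem concerns robustly feasible
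planning problems with $n$ independent uniform samples in $d$ dimensions.
It states that the returned path length converges in probability to the
optimum when the connection radius is $\gamma(\log(n)/n)^{1/d}$ and
$\gamma$ exceeds an explicit constant. Our proof covers the same range of
$\gamma$ and has two steps. A single loop invariant shows that \FMT{} does
at least as well as any chain of neighboring samples that keeps one
connection radius away from the obstacles. A first-moment estimate then
shows that the samples nearest to equally spaced points on a near-optimal
path form such a chain, of nearly the same length. The argument needs no
analysis of ancestors in the tree, no nested families of balls, and no
Poissonization. It also allows an arbitrary open goal region, where the
original theorem assumed a regular one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling-based motion planners look for a collision-free path by joining
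randomly drawn configurations. The classical examples are probabilistic
roadmaps \citep{KSLO} and rapidly exploring random trees \citep{LK}.
\citet{KF} introduced the variants \PRM{} and \RRT, together with the goal
of \emph{asymptotic optimality} (AO): the returned cost should tend to the
optimum as the number of samples grows. \citet{JSCP} then proposed the
Fast Marching Tree algorithm (\FMT), which saves collision checks by
testing only the most promising connection to each sample it examines.
Their main result, Theorem~4.1 of that paper, is that \FMT{} is AO in
probability despite this laziness.

Their proof overcomes two difficulties. First, \FMT{} need not find a
shortest path in the roadmap, so its output has to be compared with a
well-placed sequence of samples. They do this by an induction with four
cases, which later work adapts or cites \citep{SJP,Starek,JIP}. Second,
the largest gaps between random samples are of the same order as the
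connection radius, so a sequence of samples that follows a path may
zigzag. Following \citet{KF}, they cover the path with large and small
balls and control the number of empty small balls by Poissonization. The
simplest version of this step known to us is in the analysis of \RRT{} by
\citet{SJSFP}, who keep both families of balls but apply Markov's
inequality to the count. Other approaches give different conclusions.
\citet{JIP} have a short argument for low-dispersion samples, and
\citet{SSH} and \citet{SK} reach smaller radii through theorems on random
geometric graphs and percolation. For independent samples at the radius
considered here, these arguments bound the length only up to a constant
factor.

\emph{Statement of Contributions}: We prove the theorem of \citet{JSCP},
for the same algorithm and the same radii, with one short argument for
each difficulty. For the first, we follow the algorithm in time and watch
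only the furthest member of the sequence that the tree has reached. This
node is always open and always cheap enough (Theorem~\ref{thm:chain}). For
the second, we move each point of a subdivided path to its nearest sample.
The added length is at most twice the sum of the displacements, and the
relevant expectation tends to zero (Theorem~\ref{thm:AO}). The only
probabilistic tools are the union bound and Markov's inequality, and no
result from the planning literature is assumed. The regularity hypothesis
on the goal region turns out to be unnecessary.

\emph{Organization}: Section~\ref{sec:setup} states the problem.
Section~\ref{sec:alg} recalls \FMT{} and proves the deterministic step.
Section~\ref{sec:analysis} completes the proof of AO and records a
convergence rate. Section~\ref{sec:ext} notes two extensions,
Section~\ref{sec:disc} compares the proof with earlier ones and identifies
what it borrows, and Section~\ref{sec:conc} concludes. The entire proof of
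the main theorem is in Sections~\ref{sec:basic} and~\ref{sec:AO}.

\emph{Notation}: We write $B(x;r)$ for the open Euclidean ball with center
$x$ and radius $r$, $\mu$ for Lebesgue measure on $\mathbb R^d$, and
$\zeta_d=\mu(B(0;1))$. The closure of a set $S$ is $\mathrm{cl}(S)$, its
boundary is $\partial S$, and its cardinality is $|S|$.

\section{Problem Setup}\label{sec:setup}

We work in the setting of \citet{JSCP}. The configuration space is
$\mathcal X=[0,1]^d$ with $d\ge2$. The obstacle region
$\xobs\subseteq\mathcal X$ is closed and contains $\partial\mathcal X$,
and the free space is $\xfree=\mathrm{cl}(\mathcal X\setminus\xobs)$. We
are given a point $\xinit\in\xfree$ and a goal region $\xgoal$ that is
open in $\xfree$. A \emph{path} is a continuous map
$\sigma:[0,1]\to\mathbb R^d$ of finite length. It is \emph{feasible} if it
stays in $\xfree$, starts at $\xinit$, and ends in $\mathrm{cl}(\xgoal)$.

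\begin{quote}
\textbf{Optimal path planning problem}: Among the feasible paths for
$(\xfree,\xinit,\xgoal)$, find one of least length. This length is denoted
by $c^*$.
\end{quote}

A path in $\xfree$ has \emph{clearance} $b>0$ if $B(p;b)$ misses $\xobs$
for every point $p$ on it. These balls then lie in $\xfree$, because
$\partial\mathcal X\subseteq\xobs$. We call the problem \emph{robustly
feasible} if there are feasible paths, each with some positive clearance,
whose lengths tend to $c^*$. This condition is part of the definition of
$\delta$-robust feasibility in \citet{JSCP}, so every problem covered by
their theorem is covered here. We do not impose their further assumption
that $\xgoal$ is $\xi$-regular.

\section{The Fast Marching Tree Algorithm (\FMT)}\label{sec:alg}

Section~\ref{sec:desc} restates the algorithm, and Section~\ref{sec:basic}
proves the one property of it that the analysis needs.

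\subsection{High-Level Description}\label{sec:desc}

The input is a radius $r>0$ and a set $V$ consisting of $\xinit$ and $n$
independent uniform samples from $\xfree$. Two points of $V$ are
\emph{neighbors} if their distance is less than $r$. The algorithm grows a
tree rooted at $\xinit$. Each tree node is \emph{open} or \emph{closed},
and the other points of $V$ are \emph{unvisited}. The cost $c(x)$ of a
node is the length of its tree path from $\xinit$, and it never changes
once assigned.

Initially the tree consists of $\xinit$, which is open. The following
iteration is then repeated \citep[Algorithm~2]{JSCP}, with ties broken
arbitrarily.
\begin{enumerate}
\item If no node is open, report failure. Otherwise select an open node
$z$ of least cost. If $z\in\xgoal$, stop and return the tree path to $z$.
\item \emph{Examine} each unvisited neighbor $x$ of $z$ as follows. Among
the open neighbors $y$ of $x$, choose one that minimizes $c(y)+\|x-y\|$.
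If the segment from this $y$ to $x$ is collision-free, attach $x$ to the
tree with parent $y$. Otherwise leave $x$ unvisited.
\item Declare the newly attached nodes open, and close $z$.
\end{enumerate}
Each completed iteration closes a node permanently, so the algorithm
terminates.

\subsection{Basic Properties and Intuition}\label{sec:basic}

Laziness does no harm at a sample whose whole neighborhood is free of
obstacles. Accordingly, call a sequence $x_0,\dots,x_m$ in $V$, with
repetitions allowed, a \emph{clear chain} if $x_0=\xinit$, $x_m\in\xgoal$,
and
\[
\|x_i-x_{i-1}\|<r
\quad\text{and}\quad
B(x_i;r)\cap\xobs=\emptyset
\qquad\text{for } 1\le i\le m.
\]
Write $\ell_j=\sum_{i=1}^j\|x_i-x_{i-1}\|$ for its length up to $x_j$.

\begin{theorem}[Comparison with a clear chain]\label{thm:chain}
If $V$ contains a clear chain $x_0,\dots,x_m$, then \FMT{} returns a path
of length at most $\ell_m$.
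\end{theorem}

\begin{proof}
Suppose that $x_k$, with $k\ge1$, is examined in an iteration that selects
$z$. It has an open neighbor, namely $z$, and $B(x_k;r)$ misses the
obstacles. Hence $x_k$ is attached in this iteration. Moreover,
\begin{equation}\label{eq:open}
c(x_k)\le c(y)+\|x_k-y\|\qquad\text{for \emph{every} currently open node }y.
\end{equation}
For neighbors $y$ of $x_k$, this is the rule in step~2. Any other open $y$
is no cheaper than $z$ and is farther from $x_k$ than $z$ is, so the
inequality for $y$ follows from the one for $z$.

We show that the following holds initially and after each completed
iteration.
\begin{quote}
\textbf{Invariant}: If $j$ is the largest index with $x_j$ in the tree,
then $x_j$ is open and $c(x_j)\le\ell_j$.
\end{quote}
Initially the only tree node is open and has cost $0$. If an iteration
raises the largest index from $j$ to $k$, then $x_k$ has just become open,
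and \eqref{eq:open} with $y=x_j$ gives
\[
c(x_k)\le\ell_j+\|x_k-x_j\|\le\ell_k .
\]
If a completed iteration leaves the index at $j$, then it did not select
$x_j$. Indeed, selecting $x_j$ stops the algorithm when $j=m$, and
attaches the unvisited neighbor $x_{j+1}$ when $j<m$. So $x_j$ is still
open, and the invariant is preserved.

Since some node is always open, \FMT{} cannot report failure. It therefore
stops at a goal node $z$ of least cost among the open nodes, and
$c(z)\le c(x_j)\le\ell_j\le\ell_m$.
\end{proof}

\section{Analysis of \FMT}\label{sec:analysis}

It remains to find a short clear chain among the random samples. We do
this in Section~\ref{sec:AO}, and turn to the speed of convergence in
Section~\ref{sec:rate}.

\subsection{Asymptotic Optimality}\label{sec:AO}

\begin{theorem}[Asymptotic optimality of \FMT]\label{thm:AO}
Consider a robustly feasible problem $(\xfree,\xinit,\xgoal)$ as in
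Section~\ref{sec:setup}, and fix $\eta>0$. Run \FMT{} on $n$ independent
uniform samples with radius
\begin{equation}\label{eq:radius}
r_n=2(1+\eta)\left(\frac1d\right)^{1/d}
\left(\frac{\mu(\xfree)}{\zeta_d}\right)^{1/d}
\left(\frac{\log n}{n}\right)^{1/d},
\end{equation}
and let $c_n$ be the returned length, with $c_n=\infty$ in case of
failure. Then, for every $\varepsilon>0$,
\[
\lim_{n\to\infty}\PP(c_n>c^*+\varepsilon)=0 .
\]
In particular, if $c^*>0$, then $\PP(c_n>(1+\varepsilon)c^*)\to0$ for
every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Take a feasible path with positive clearance and length less than
$c^*+\varepsilon/2$. It ends in $\mathrm{cl}(\xgoal)$, so appending a
short enough segment gives a path $\sigma$ that ends at a point
$g\in\xgoal$, still has positive clearance, and has length
$L<c^*+\varepsilon/2$. Choose $b>0$ such that $\sigma$ has clearance $b$
and $B(g;b)\subseteq\xgoal$. None of these choices depends on $n$. Put
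\[
\lambda=\frac{n\,\zeta_d}{\mu(\xfree)},\qquad
s=\left(\frac{\log n}{d\,\lambda}\right)^{1/d},\qquad
\text{so that}\quad r_n=2\eta s+2s,
\]
and let $n\ge2$ be large enough that $r_n+s\le b$.

Cut $\sigma$ into $m=\lfloor L/(2\eta s)\rfloor+1$ arcs of equal length
$L/m<2\eta s$, with endpoints $p_0=\xinit,p_1,\dots,p_m=g$. Let $x_i$ be a
point of $V$ nearest to $p_i$, and let $D_i=\|x_i-p_i\|$. Thus
$x_0=\xinit$, $D_0=0$, and
\[
\|x_i-x_{i-1}\|\le L/m+D_{i-1}+D_i .
\]
If every $D_i$ is less than $s$, the $x_i$ form a clear chain: consecutive
distances are less than $2\eta s+2s=r_n$, each $B(x_i;r_n)$ lies in
$B(p_i;b)$, and $x_m\in B(g;b)$. By Theorem~\ref{thm:chain},
\begin{equation}\label{eq:cost}
c_n\le L+2\sum_{i=1}^m D_i
\qquad\text{whenever }\max_i D_i<s .
\end{equation}

For $0<t\le b$, each sample lands in $B(p_i;t)$ with probability
$\lambda t^d/n$. Therefore
\begin{equation}\label{eq:tail}
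\PP(D_i\ge t)\le(1-\lambda t^d/n)^n\le e^{-\lambda t^d}.
\end{equation}
Evaluating this bound at $t=s$, and integrating it over $(0,s)$, gives
\[
\PP(D_i\ge s)\le n^{-1/d},\qquad
\EE\min\{D_i,s\}\le\lambda^{-1/d}\int_0^\infty e^{-v^d}\,dv=O(n^{-1/d}).
\]
By \eqref{eq:cost}, the event $c_n>c^*+\varepsilon$ requires either that
some $D_i\ge s$ or that $\sum_i\min\{D_i,s\}>\varepsilon/4$. The union
bound and Markov's inequality now yield
\[
\PP(c_n>c^*+\varepsilon)
\le\sum_{i=1}^m\Bigl(\PP(D_i\ge s)
+\frac4\varepsilon\,\EE\min\{D_i,s\}\Bigr)
=O\bigl(m\,n^{-1/d}\bigr).
\]
This tends to zero because $m=O\bigl((n/\log n)^{1/d}\bigr)$. The last
assertion follows on replacing $\varepsilon$ by $\varepsilon c^*$.
\end{proof}

\begin{remark}[The case $c^*=0$]
Here $\xinit\in\mathrm{cl}(\xgoal)$ and the constant path is optimal.
\citet{JSCP} set this case aside as trivial, and the multiplicative
statement is indeed immediate if the planner returns the constant path.
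If $\xinit\notin\xgoal$ and the stopping rule is read literally, then
$c_n>0$ always, so only the additive statement can hold.
Theorem~\ref{thm:AO} proves it in this case too.
\end{remark}

\begin{remark}[Application to \PRM]
A clear chain is a collision-free path in the roadmap of radius $r_n$.
Hence \eqref{eq:cost}, and with it Theorem~\ref{thm:AO}, also holds for
\PRM{} with the radius \eqref{eq:radius}.
\end{remark}

\subsection{Convergence Rate}\label{sec:rate}

The proof above bounds $\PP(c_n>c^*+\varepsilon)$ by
$O((\log n)^{-1/d})$. \citet{JSCP} also extract a polynomial rate from
their analysis, as a separate theorem. Such a rate remains available here
if Markov's inequality is replaced by a second union bound. The argument,
which is not needed for Theorem~\ref{thm:AO}, is in
Appendix~\ref{app:rate}.

\begin{theorem}[Convergence rate of \FMT]\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:AO}, for all fixed
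$\varepsilon,\rho>0$,
\[
\PP(c_n>c^*+\varepsilon)
=O\Bigl(n^{-\frac1d\left((1+\eta)^d-1\right)+\rho}\Bigr)
\qquad\text{as }n\to\infty .
\]
\end{theorem}

This implies Theorem~4.6 of \citet{JSCP}, which treats one obstacle-free
configuration and has $\min\{(1+\eta)^d-1,\,2^{-d}(1+\eta)^d\}$ in place
of $(1+\eta)^d-1$. Rates in the presence of obstacles were already
obtained by \citet{SJP} and \citet{Starek}. The latter state theirs with
leading constant $4$ in the radius and remark that $2$ would suffice.

\section{Extensions}\label{sec:ext}

Two variations of the kind considered in Section~5 of \citet{JSCP} follow
from the same proof, with the other assumptions of Theorem~\ref{thm:AO}
unchanged.

\subsection{Non-Uniform Sampling}

Suppose that the samples are independent, with a common law on $\xfree$
that is at least $q$ times the uniform law for some fixed $q>0$. Then
\eqref{eq:tail} holds with $q\lambda$ in place of $\lambda$. This is the
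only place where the law is used, so Theorem~\ref{thm:AO} holds with
radius $q^{-1/d}r_n$.

\subsection{Costs Given by a Norm}

The proofs use the Euclidean norm only through properties shared by all
norms on $\mathbb R^d$, chiefly the triangle inequality, the convexity of
balls, and the scaling of their volumes. Theorem~\ref{thm:AO} therefore
holds when lengths and neighborhoods are measured in any fixed norm, with
$\zeta_d$ the volume of its unit ball.

\section{Discussion}\label{sec:disc}

The overall plan, which is to trace a path of positive clearance by
samples and compare \FMT{} with the result, is that of \citet{JSCP},
building on \citet{KF}. We describe here what changes in each part and
what is inherited.

\emph{The comparison step}: Lemma~4.2 of \citet{JSCP} inducts along the
chain. For every index it proves that either that sample or the returned
path is cheap enough. This requires separating four cases according to the
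state of the preceding sample and whether the algorithm has stopped. In
the last case the preceding sample has not yet been reached, so one finds
an open ancestor of it in the final tree and splits into two further
cases. Our invariant makes no claim about samples that the tree has
overtaken, and so it never refers to ancestors or to the final tree.

Two of its ingredients have precedents. The distinction between near and
far open nodes behind \eqref{eq:open} occurs in the proofs of Theorem~3.2
and Lemma~4.2 of \citet{JSCP}. The observation that the furthest reached
sample cannot have been expanded occurs in the proof of Lemma~4.2 of
\citet{Starek}, who bound the cost of that sample by appealing to the
earlier induction. The point here is that the two observations together
replace that induction.

\emph{The sampling step}: \citet{JSCP}, \citet{SJP}, and \citet{SJSFP}
classify the displacements as small or large. They must then choose a
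cutoff and an allowed fraction of exceptions, bound the number of
exceptions, and convert that count back into a length. Integrating
\eqref{eq:tail} removes all of these operations. The union bound that
determines the constant in \eqref{eq:radius} is that of
\citet[Lemma~4.4]{JSCP}, and Markov's inequality was already used to avoid
Poissonization by \citet[Lemma~3]{SJSFP}. Moments of the length of a
tracing path were studied for \PRM{} by \citet{DMB}.
Inequality~\eqref{eq:cost} is a pointwise form of the estimate in
\citet[Theorem~2]{JIP}, where each $D_i$ is replaced by the dispersion of
the sample set. For independent samples that replacement loses the factor
$(\log n)^{1/d}$ on which our proof depends.

\emph{The reference path}: \citet{JSCP} use paths that vary with $n$ and
enter the goal along a normal direction, ending in a ball that shrinks
with $n$. We fix one path, as do \citet{Starek}, \citet{JIP}, and
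\citet{SJSFP}. Letting it end at a fixed interior point of the goal
removes the need for regularity.

\section{Conclusions}\label{sec:conc}

For robustly feasible problems and the radius \eqref{eq:radius}, the
asymptotic optimality of \FMT{} in probability follows from one loop
invariant and one estimate on the distance to the nearest sample. The
analyses of the bidirectional and differentially constrained versions of
\FMT{} rest on the same two steps as the original proof, and it would be
natural to try to shorten them in the same way.

\appendix

\section{Proof of Convergence Rate Bound}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Keep $\sigma$, $g$, $L$, $b$, and $\lambda$ from the proof of
Theorem~\ref{thm:AO}, and let $n\ge2$ be large enough that $2r_n\le b$.
Fix $\theta\in(0,1)$, and put $h=\theta r_n$ and $u=(1-\theta)r_n/2$.

This time we choose well-separated points on $\sigma$. Start with
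$p_0=\xinit$. As long as $\|p_i-g\|>h$, let $p_{i+1}$ be the last point
along $\sigma$ at distance at most $h$ from $p_i$. By continuity
$\|p_{i+1}-p_i\|=h$, and all later points of $\sigma$ are farther than $h$
from $p_i$. The construction therefore stops at some $m\le L/h$ with
$\|p_m-g\|\le h$, and the $p_i$ are pairwise at least $h$ apart.

Define $x_i$ and $D_i$ as before. If all $D_i<u$, then the $x_i$ form a
clear chain, because $h+2u=r_n$, $u+r_n\le b$, and $u+h\le b$. In that
case Theorem~\ref{thm:chain} gives $c_n\le L+2\sum_iD_i$.

Fix $\beta\in(0,1/2)$ with $\beta L\le\varepsilon/8$. As in \citet{JSCP},
we count empty small balls: let $I=\{i\ge1:D_i\ge\beta h\}$. If all
$D_i<u$ and $c_n>c^*+\varepsilon$, then
\[
\varepsilon/4<\sum_iD_i\le m\beta h+u|I|\le\varepsilon/8+u|I|,
\]
so $|I|>\varepsilon/(8u)$. The balls $B(p_i;\beta h)$ are disjoint subsets
of $\xfree$. Hence any $k$ specified ones are all free of samples with
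probability $(1-k\lambda(\beta h)^d/n)^n\le e^{-k\lambda(\beta h)^d}$.
Using \eqref{eq:tail} and a union bound over the at most $2^m$ possible
sets $I$, we obtain
\[
\PP(c_n>c^*+\varepsilon)\le m\,e^{-\lambda u^d}
+2^m\exp\Bigl(-\frac{\varepsilon}{8u}\,\lambda(\beta h)^d\Bigr).
\]
Here $m\le L/(\theta r_n)$ and $\lambda r_n^d=2^d(1+\eta)^d\log(n)/d$. The
second term is thus at most $\exp\bigl((A-A'\log n)/r_n\bigr)$ for
positive constants $A$ and $A'$. Since $r_n\to0$, it decays faster than
every power of $n$. The first term is
\[
O\Bigl(n^{\frac1d\left(1-(1-\theta)^d(1+\eta)^d\right)}\Bigr).
\]
Choosing $\theta$ small enough in terms of $\rho$, $\eta$, and $d$
completes the proof.
\end{proof}

\end{document}
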